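\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Enc}{Enc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\intercal}}

\title{The optimal error of imitating a misspecified expert\\ in inverse reinforcement learning\\ for multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that some weighting of $d$ integer-valued objectives reproduces an expert's actions on all but an $\eta$ fraction of the states. We prove that the smallest imitation error of a weight learned with $Q$ calls to the solver is $\Theta(\min\{1,\eta(1+d/\log Q)\})$, for every $Q$ above a fixed polynomial. If the learner may call the solver $q\le Q$ times on each new state, then $d/\log Q$ becomes $d/(\log Q\log 2q)$, up to a logarithmic factor for polynomially bounded objectives and weights. The lower bounds are unconditional.

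Moreover, we prove that the factor $d$ remains when the optimization problem is given explicitly and is solvable in polynomial time. If injective one-way functions exist, then no polynomial-time learner, whatever it outputs, can guarantee non-negligible accuracy at $\eta=d^{-1+\varepsilon}$. For $0/1$ objectives, the minimum Wasserstein distance to the expert can be approximated in polynomial time within $O(d^{3/2}/\log d)$, but not within $d^{3/2-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

A schedule or a route is usually judged by several objectives, and a solver needs a weight for each of them. Inverse reinforcement learning \cite{NR00} and inverse optimization \cite{ASS18} obtain these weights from the past decisions of an expert. Wasserstein inverse reinforcement learning (WIRL) does so by calling the solver repeatedly, so it applies even when the feasible solutions are too many to list.

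Kitaoka and Eto \cite{KE23} proved that the learner takes exactly the expert's actions once the subgradient used by WIRL vanishes. They assume that the expert is itself the solver run with some weight. Under this assumption much more is now known, including explicit iteration bounds for integer programs \cite{Kit26}, tight generalization bounds \cite{FMSM26}, and optimal regret \cite{Sak26a,GGL+26}.

A human expert does not satisfy the assumption, and \cite{KE23} closes by asking whether actions can be imitated without it. There are robust guarantees for \emph{reward values} \cite{CGG+26,OS26,Sak26b}. They say little about \emph{actions}, because two very different actions can have exponentially close rewards. For actions, finding the best weight exactly is NP-hard \cite{ASS18}. To our knowledge, it was not known how close to the best weight a learner can get.

In this paper, we answer this question. Let $d$ be the number of objectives, and let the best weight disagree with the expert on an $\eta$ fraction of the states.
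\begin{itemize}
\item With $Q$ solver calls, the optimal error of a learned weight is $\Theta(\min\{1,\eta(1+d/\log Q)\})$. Polynomially many calls therefore tolerate $\eta$ of order $(\log d)/d$, and no more.
\item Calls on the new state reduce the error by a second logarithm. For polynomially bounded objectives and weights, error $O(\eta)$ costs $2^{\Theta(d)}$ calls for a single weight, and $2^{\widetilde\Theta(\sqrt d)}$ calls for a general learner.
\item For $0/1$ objectives, the Wasserstein distance which WIRL is meant to minimize has optimal approximation ratio $\Theta(d^{3/2}/\log Q)$, up to $Q=2^{\Theta(\sqrt d)}$.
\item Under standard complexity assumptions, the exponents $1$ and $3/2$ are optimal for all polynomial-time algorithms, even those that read the optimization problem and the code of its solver.
\end{itemize}
The upper bounds build on the subsampling idea of Kearns and Li \cite{KL93}. The main new ingredient is one family of $0/1$ programs from which all the lower bounds follow.

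In \S\ref{sec:wirl}, we recall WIRL. In \S\ref{sec:model}, we define the learning problem and give the algorithm. In \S\ref{sec:action}, we bound the imitation error of actions from both sides. In \S\ref{sec:wass}, we do the same for the Wasserstein distance. In \S\ref{sec:explicit}, we treat explicitly given optimization problems.

\section{Wasserstein inverse reinforcement learning}\label{sec:wirl}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

Let $d$ and $B$ be positive integers. Each state $s$ has a feasible set $X(s)$, and a map $h$ sends a feasible solution to its $d$ objective values. We assume that
\[
\emptyset\ne A(s):=h(X(s))\subset\{0,\dots,B\}^d ,
\]
and we call the elements of $A(s)$ actions. The reward of an action $a$ under a weight $\phi\in\R^d$ is $\phi\tr a$. We say that $\phi$ \emph{prefers} $a$ to $b$ if $\phi\tr a>\phi\tr b$, or if the rewards are equal and $a$ is lexicographically smaller than $b$. This is a strict total order. As in \cite[\S5]{KE23}, the \emph{solver} $a(\phi,s)$ returns the most preferred element of $A(s)$.

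Let $(s^{(i)},a^{(i)})$, $i\in[N]$, be demonstrations, where $a^{(i)}\in A(s^{(i)})$ and the states lie in an inner product space. Let $W(\phi)$ be the $1$-Wasserstein distance between the empirical distributions of the pairs $(s^{(i)},a^{(i)})$ and of the pairs $(s^{(i)},a(\phi,s^{(i)}))$. The goal of WIRL is to minimize $W$. We call the data \emph{separated} if the states have pairwise distance at least $B\sqrt d$. In that case moving mass between states never lowers the transport cost, and hence
\begin{equation}\label{eq:W}
W(\phi)=\frac1N\sum_{i=1}^N\bigl\|a(\phi,s^{(i)})-a^{(i)}\bigr\|_2 .
\end{equation}
In place of $W$, the algorithm in \cite{KE23} minimizes the convex function
\[
F(\phi)=\frac1N\sum_{i=1}^N\phi\tr\bigl(a(\phi,s^{(i)})-a^{(i)}\bigr)
\]
over a convex set, by the projected subgradient method. It uses the states only through the solver.

\begin{remark}\label{rem:wirl}
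The minimizer of $F$ can be wrong on almost all states, already for $d=2$. Let $0<\eta<1/2$, and let $b\ge1/\eta$ be an integer. On a $1-\eta$ fraction of the states the expert chooses $(1,0)$ over $(0,1)$. On the others it chooses $(0,b)$ over $(2b,0)$. On the simplex we have
\[
F(t,1-t)=(1-\eta)\max\{0,1-2t\}+\eta b\max\{0,3t-1\},
\]
whose only minimizer is $t=1/3$. This weight is wrong on a $1-\eta$ fraction of the states, while $(1,0)$ is wrong on an $\eta$ fraction. So a different algorithm is needed.
\end{remark}

\section{Learning from a misspecified expert}\label{sec:model}

\begin{definition}
An \emph{instance} consists of a distribution of states, the sets $A(s)$, and the expert's actions $a_E(s)\in A(s)$. Let $R$ be a positive integer. The instance is \emph{$(\eta,R)$-representable} if there is $\phi_0\in\{-R,\dots,R\}^d$ such that, with probability at least $1-\eta$, the action $a_E(s)$ is the unique maximizer of $\phi_0\tr a$ over $A(s)$. A demonstration with this property is called \emph{clean}.
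\end{definition}

Nothing is assumed about the expert on the remaining states. The next lemma shows that $R=(dB)^d$ covers all real weights, including weights with ties.

\begin{lemma}\label{lem:integer}
For every $\phi\in\R^d$ there is $\phi_0\in\mathbb Z^d$ with $\|\phi_0\|_\infty\le(dB)^d$ such that, for every $s$, the action $a(\phi,s)$ is the unique maximizer of $\phi_0\tr a$ over $A(s)$.
\end{lemma}

\begin{proof}
Consider the inequalities $w\tr(a-b)\ge1$ for all $a,b\in\{0,\dots,B\}^d$ such that $\phi$ prefers $a$ to $b$. For small $\epsilon>0$, a large multiple of $\phi-(\epsilon,\epsilon^2,\dots,\epsilon^d)$ satisfies them. A minimal face of this polyhedron is the solution set of a subsystem of equations. Solve that subsystem by Cramer's rule, with the free coordinates set to zero, and multiply by the absolute value of the determinant. The result is an integer solution of all the inequalities, and its entries are at most $d!\,B^d$ in absolute value.
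\end{proof}

\begin{definition}
A \emph{$(Q,q)$-learner} is a randomized procedure which knows $d,B,R,\eta$ and works as follows. It draws any finite number of independent states and sees the expert's action at each. It makes at most $Q$ adaptive solver calls in total on these states. It then receives a new independent state $s$, makes at most $q$ solver calls on $s$, and outputs a vector. It has no other access to the states, and its running time is unrestricted. Its \emph{error} is the probability that the output differs from $a_E(s)$.

We write $\mathcal E(Q,q)$ for the infimum over $(Q,q)$-learners of the worst error on $(\eta,R)$-representable instances.
\end{definition}

A method which learns a weight $\phi$ and then acts by $a(\phi,s)$ has $q=1$. For example, $K$ iterations of WIRL on $N$ demonstrations form a $(KN,1)$-learner.

Our algorithm fits weights exactly to small subsamples. For this we use the ellipsoid method.

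\begin{proposition}[{\cite[Theorem 6.4.9]{GLS88}}]\label{prop:gls}
Let $K\subset[-M,M]^d$ be a polytope defined by inequalities whose coefficients and right-hand sides are integers of absolute value at most $M$. Suppose that an oracle, given a rational point, either confirms that it lies in $K$ or returns one of these inequalities which it violates. Then one can decide whether $K$ is empty, and otherwise find its lexicographically smallest point, with $\operatorname{poly}(d,\log 2M)$ oracle calls and bit operations.
\end{proposition}

Here the lexicographic minimum is obtained by minimizing $\sum_j\epsilon^jw_j$ for a small $\epsilon$ of polynomial bit length.

Put $M=dBR$, $\Gamma=\{-M,\dots,M\}^d$ and $\Lambda=\ln|\Gamma|$. For the $i$th demonstration let
\[
K_i=\bigl\{w\in[-M,M]^d : w\tr(a^{(i)}-b)\ge d\,\|a^{(i)}-b\|_\infty\text{ for all }b\in A(s^{(i)})\bigr\}.
\]
For $I\subset[N]$, let $w_I$ be the lexicographically smallest point of $\bigcap_{i\in I}K_i$. Let $\Fit(I)\in\Gamma$ be $w_I$ rounded to a nearest integer vector. If the intersection is empty, we set $\Fit(I)=0$.

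\begin{lemma}\label{lem:fit}
\begin{enumerate}
\item[(1)] $\Fit(I)$ can be computed with $N\operatorname{poly}(d,\log 2M)$ solver calls, in polynomial time.
\item[(2)] If all demonstrations in $I$ are clean, then $w_I$ exists.
\item[(3)] If $w_I\in K_i$, then $a(\Fit(I),s^{(i)})=a^{(i)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $w$ of the box lies in $K_i$ if and only if $a^{(i)}$ has maximal reward under each of the $2d$ weights $w\pm de_j$. So $2d$ solver calls give an oracle for $K_i$, and (1) follows from Proposition~\ref{prop:gls}. If $i$ is clean, then $\phi_0\tr(a^{(i)}-b)\ge1$ for all other actions $b$, and so $dB\phi_0\in K_i$. This gives (2). Rounding moves $w_I$ by at most $d/2$ in the $\ell_1$ norm. Hence $\Fit(I)\tr(a^{(i)}-b)>0$ for all other actions $b$, which gives (3).
\end{proof}

\begin{algorithm}[ht]
\caption{Imitation by subsampling}\label{alg:main}
\begin{algorithmic}[1]
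\REQUIRE $N$ demonstrations, integers $E,q\ge1$, reals $k\ge1$ and $\delta\in(0,1)$
\STATE $D\leftarrow[N]$ and $\phi_1,\dots,\phi_q\leftarrow0$
\FOR{$j=1,\dots,q$, as long as $|D|>2E$}
\STATE $r\leftarrow\lceil k|D|/E\rceil$
\STATE run $\lceil4e^{2k+1}\ln(q/\delta)\rceil$ trials, each of which applies $\Fit$ to $r$ independent uniform elements of $D$
\STATE $\phi_j\leftarrow$ a trial weight that reproduces the most demonstrations in $D$
\STATE remove from $D$ all $i$ with $a(\phi_j,s^{(i)})=a^{(i)}$
\ENDFOR
\STATE for $\psi\in\Gamma$, let $\pi_\psi(s)$ be the action that $\psi$ prefers most among $a(\phi_1,s),\dots,a(\phi_q,s)$
\RETURN a policy $\pi_\psi$ with the fewest errors on the demonstrations
\end{algorithmic}
\end{algorithm}

The procedure is Algorithm~\ref{alg:main}. Its last two lines need only $qN$ solver calls, although they search over all of $\Gamma$. For $q=1$ no search is needed, and the output is the weight $\phi_1$.

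\section{Imitation of a misspecified expert concerning action}\label{sec:action}

In this section, we show that Algorithm~\ref{alg:main} is optimal for $q=1$ and nearly optimal for all $q$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following hold for $0<\eta\le1/2$, $Q\ge2$ and $1\le q\le Q$.
\begin{enumerate}
\item[(1)] If $Q\ge(d\log(2BR)/\eta)^{C_0}$, then
\[
\mathcal E(Q,q)\le C\eta\left(1+\frac d{\log Q}\min\Bigl\{1,\frac{\log(2dBR)}{\log2q}\Bigr\}\right).
\]
For $q=1$ the learner returns a weight and runs in time polynomial in $Q$.
\item[(2)] If $R\ge d$, then already for $B=1$,
\[
\mathcal E(Q,q)\ge c\min\left\{1,\ \eta\Bigl(1+\frac d{\log Q\,\log2q}\Bigr)\right\}.
\]
Moreover, $\mathcal E(Q,q)\ge1/2$ if $\eta\ge C(\log Q\log2q)/d$.
\end{enumerate}
\end{theorem}

We prepare two lemmas for the upper bound. The second estimate in the first lemma is useful when the subsample has fewer than $d$ elements.

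\begin{lemma}\label{lem:trial}
Let $D_0$ be a nonempty set of clean demonstrations, and let $I$ consist of $r$ independent uniform elements of $D_0$. With probability at least $1/4$, the fraction of $D_0$ that $\Fit(I)$ fails to reproduce is at most
\[
\min\bigl\{2d/r,\ 1-e^{-(\Lambda+2)/r}\bigr\}.
\]
\end{lemma}

\begin{proof}
Draw $r+1$ elements $i_1,\dots,i_{r+1}$, and let $w$ be the lexicographic minimum of $\bigcap_jK_{i_j}$. The set of points lexicographically smaller than $w$ is convex and misses this intersection. By Helly's theorem, it misses the intersection of at most $d$ of the sets $K_{i_j}$. Deleting any other draw leaves the minimum unchanged. By symmetry, the minimum for the first $r$ draws lies outside $K_{i_{r+1}}$ with probability at most $d/(r+1)$. By Lemma~\ref{lem:fit}(3) and Markov's inequality, the first bound fails with probability at most $1/2$.

A fixed weight that violates the second bound reproduces all $r$ draws with probability less than $e^{-\Lambda-2}$. The weight $\Fit(I)$ reproduces all of them and belongs to $\Gamma$. So the second bound fails with probability at most $e^{-2}<1/4$.
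\end{proof}

\begin{lemma}\label{lem:alg}
Suppose that at most $E$ demonstrations are not clean. With probability at least $1-\delta$, the policy returned by Algorithm~\ref{alg:main} errs on at most
\[
E\left(3+\frac1k\min\Bigl\{2d,\ \frac{\Lambda+2}{\ln(q+1)}\Bigr\}\right)
\]
demonstrations.
\end{lemma}

\begin{proof}
Since $|D|>2E$ in each round, a trial draws only clean demonstrations with probability at least
\[
(1-E/|D|)^r\ge e^{-2rE/|D|}\ge e^{-2k-1}.
\]
Conditioned on this event, the draws are independent and uniform on the clean part of $D$. Hence, with probability at least $1-\delta$, every round has a trial which satisfies the bound of Lemma~\ref{lem:trial}. We assume this.

Let $x_j=|D|-E$ after round $j$, and suppose first that $|D|>2E$ holds to the end. A weight that fails on at most a fraction $\theta\le1$ of the clean part of $D$ fails on at most $E+\theta(|D|-E)$ elements of $D$. In round $j+1$ we have $r\ge kx_j/E$. With $Y=(\Lambda+2)E/k$, we get
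\[
x_{j+1}\le\frac{2dE}k,\qquad x_{j+1}\le x_j\bigl(1-e^{-Y/x_j}\bigr).
\]
Put $v_j=Y/x_j$. Then
\[
v_{j+1}\ge\frac{v_j}{1-e^{-v_j}}\ge\max\{1,\ v_j+v_je^{-v_j}\}.
\]
So $v_1\ge1$, and $e^{v_{j+1}}\ge e^{v_j}+v_j\ge e^{v_j}+1$ for $j\ge1$. Therefore $v_q\ge\ln(q+1)$. Including the case in which $|D|$ drops to $2E$ or less, the final set satisfies
\[
|D|\le2E+\min\{2dE/k,\ Y/\ln(q+1)\}.
\]
If $i\notin D$ is clean, then $a^{(i)}$ is among the actions $a(\phi_j,s^{(i)})$, and $\phi_0$ prefers it to the others. Thus $\pi_{\phi_0}$ makes at most $|D|+E$ errors. Since $\phi_0\in\Gamma$, the returned policy makes no more.
\end{proof}

Next we construct the programs used in all our lower bounds. Let
\[
p=\lfloor d/8\rfloor,\qquad n=4p,\qquad 1\le m\le p .
\]
We use $2n$ coordinates and keep the others equal to zero. An action is a pair $(J,V)$ of subsets of $[n]$, identified with its indicator vector. We write a weight as $\phi=(-\alpha,\beta)$, so the reward is $\sum_{j\in V}\beta_j-\sum_{j\in J}\alpha_j$. The entries of $\alpha$ and $\beta$ may have either sign. For $S\subset[n]$, define
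\begin{align*}
\bar A&=\{(J,V):|V|<m\}\cup\{(J,V):|J|\ge p\},\\
A_S&=\{(J,V):|V|<m\}\cup\{(J,V):|J|\ge p,\ J\cap S\ne\emptyset\},\\
\phi_S&=(-n\mathbf 1_S,\ \mathbf 1_{[n]}).
\end{align*}
We call $(T,U)$ \emph{special} if $|T|<p$ and $|U|=m$. Special actions do not belong to $\bar A$. The expert will always take a special action.

For a weight $\phi$, let $L(\phi)$ be the $p$ indices with the smallest $\alpha_j$, and let $H(\phi)$ be the $2p$ indices with the largest $\beta_j$. Ties are broken by index. The next two lemmas show that few special actions beat $\bar A$ under any one weight, while most of them beat $A_S$ under $\phi_S$.

\begin{lemma}\label{lem:special}
If $\phi$ prefers a special action $(T,U)$ to every element of $\bar A$, then $T\subset L(\phi)$ or $U\subset H(\phi)$.
\end{lemma}

\begin{proof}
Write $L=L(\phi)$ and $H=H(\phi)$, and suppose that there are $t\in T\setminus L$ and $u\in U\setminus H$. The actions $(T,U\setminus\{u\})$ and $(T\setminus\{t\},U\setminus\{u\})$ lie in $\bar A$ and are lexicographically smaller than $(T,U)$. So their rewards are strictly smaller, that is,
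\[
\beta_u>0,\qquad\beta_u>\alpha_t .
\]
The action $(T\cup L,U\cup H)$ also lies in $\bar A$. It adds at least $p+1$ indices to $U$, each with $\beta_j\ge\beta_u$. It adds at most $p$ indices to $T$, each with $\alpha_j\le\alpha_t<\beta_u$. So its reward exceeds that of $(T,U)$ by at least $\beta_u>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $\mathcal P$ be a set of special actions.
\begin{enumerate}
\item[(1)] Under $\phi_S$, a special action $(T,U)$ with $T\cap S=\emptyset$ has reward $m$. All other special actions, and all elements of $A_S$, have reward at most $m-1$.
\item[(2)] If the solver's answer on $\bar A\cup\mathcal P$ is not in $\bar A\setminus A_S$, then it is also the answer on $A_S\cup\mathcal P$.
\item[(3)] Let $S$ consist of $\sigma$ independent uniform draws from $[n]$. A fixed action lies in $\bar A\setminus A_S$ with probability at most $(3/4)^\sigma\le2^{-\sigma/3}$.
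\end{enumerate}
\end{lemma}

\begin{proof}
The reward of $(J,V)$ under $\phi_S$ is $|V|-n|J\cap S|$, which gives (1). Claim (2) follows from $A_S\subset\bar A$. Every $(J,V)\in\bar A\setminus A_S$ has $|J|\ge n/4$ and $J\cap S=\emptyset$, which gives (3).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(1) Run Algorithm~\ref{alg:main} with $q_0=\min\{q,\lfloor Q^{1/10}\rfloor\}$ in place of $q$, and with
\[
k=\frac{\ln Q}{10},\qquad\delta=\eta,\qquad
N=\Bigl\lceil\frac8\eta\Bigl((q_0+1)\Lambda+\ln\frac2\eta\Bigr)\Bigr\rceil,\qquad E=\lceil2\eta N\rceil .
\]
Let $P=d\log(2BR)/\eta\ge2$. We have $N\le q_0P^{O(1)}$ and $\ln(q_0/\eta)\le q_0P$. By Lemma~\ref{lem:fit}(1), the number of solver calls is at most
\[
q_0^3Q^{1/5}P^{O(1)}\le Q^{1/2}P^{O(1)}.
\]
For large $C_0$ this is at most $Q$, and $k\ge1$. For $q=1$ the running time is polynomial in $Q$.

By the Chernoff bound, more than $E$ demonstrations are not clean with probability at most $e^{-\eta N/3}\le\eta/2$. The output is one of at most $e^{(q_0+1)\Lambda}$ policies. If one of them has true error at least $\eta$, then its empirical error is less than half its true error with probability at most $e^{-\eta N/8}$. The union of these events has probability at most $\eta/2$. By Lemma~\ref{lem:alg} and $E\le3\eta N$, with probability at least $1-2\eta$ the true error is at most
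\[
6\eta\left(3+\frac1k\min\Bigl\{2d,\frac{\Lambda+2}{\ln(q_0+1)}\Bigr\}\right).
\]
The exceptional event adds at most $2\eta$. Since $\Lambda\le Cd\log(2dBR)$ and $\ln(q_0+1)\ge c\log2q$, we obtain (1).

\medskip
(2) We first show $\mathcal E(Q,q)\ge\eta$. Take two states of probability $\eta$ each, both with $A(s)=\{0,e_1\}$, at which the expert acts differently. Give the remaining probability to a trivial state with $A(s)=\{0\}$. The weight $e_1$ shows that this instance is $(\eta,1)$-representable. No learner can distinguish the two states, so its error is at least $\eta$.

It remains to treat $d\ge C\log Q\log2q$ for a large $C$. Put
\[
m=\lceil\log(16q)\rceil,\qquad\sigma=\lceil3\log(16Q)\rceil,\qquad\lambda=\min\Bigl\{1,\frac{\eta n}{\sigma m}\Bigr\}.
\]
Then $m<p$ and $n\ge8$. For $S\subset[n]$ with $|S|\le\sigma$, define an instance as follows. With probability $1-\lambda$ the state is trivial. Otherwise it is a uniform $m$-element subset $T$ of $[n]$, with
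\[
A(T)=A_S\cup\{(T,T)\},\qquad a_E(T)=(T,T).
\]
By Lemma~\ref{lem:hidden}(1), the expert's action is the unique maximizer for $\phi_S$ unless $T$ meets $S$. This has probability at most $\lambda\sigma m/n\le\eta$. So the instance is $(\eta,d)$-representable.

Fix a learner. Let $S$ consist of $\sigma$ independent uniform draws, and condition on the new state being a nontrivial state $T^*$. We compare three runs, which use the same states and the same coins.
\begin{enumerate}
\item[(a)] The true run.
\item[(b)] The run in which $A_S$ is replaced by $\bar A$ at every nontrivial state.
\item[(c)] Run (b), except that calls on the new state are answered from $\bar A$ alone.
\end{enumerate}
Run (b) is independent of $S$. By Lemma~\ref{lem:hidden}(2) and induction on the calls, runs (a) and (b) coincide unless some answer in (b) lies in $\bar A\setminus A_S$. By Lemma~\ref{lem:hidden}(3), this has probability at most $(Q+q)2^{-\sigma/3}\le1/8$.

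Run (c) is independent of $T^*$. By Lemma~\ref{lem:special}, runs (b) and (c) coincide unless one of the weights $\phi$ that (c) uses on the new state has $T^*\subset L(\phi)$ or $T^*\subset H(\phi)$. This has probability at most $q(4^{-m}+2^{-m})\le1/8$.

Finally, run (c) outputs $(T^*,T^*)$ with probability at most $1/\binom nm\le1/8$. So the true run is correct with conditional probability at most $3/8$. For some fixed $S$, the error is therefore at least $\lambda/2$. Since $\sigma m\le C\log Q\log2q$, both claims in (2) follow.
\end{proof}

Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:integer}, we obtain the following.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(1)] Consider the instances in which some real weight reproduces the expert with probability at least $1-\eta$, where $0<\eta\le1/2$. For $Q\ge(d\log(2B)/\eta)^C$, the optimal error of a weight learned with $Q$ solver calls is
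\[
\Theta\Bigl(\min\Bigl\{1,\ \eta\Bigl(1+\frac d{\log Q}\Bigr)\Bigr\}\Bigr).
\]
\item[(2)] Let $\eta=1/d$, $B\le d^{O(1)}$ and $d\le R\le d^{O(1)}$. For $q=1$, error $O(\eta)$ requires, and is attained with, $2^{\Theta(d)}$ calls. For $q=Q$, it requires $2^{\Omega(\sqrt d)}$ calls and is attained with $2^{O(\sqrt{d\log d})}$ calls.
\end{enumerate}
\end{corollary}

\section{Imitation of a misspecified expert concerning Wasserstein distance}\label{sec:wass}

In this section, we return to the problem of minimizing $W$ on given data. The algorithm sees all $N$ demonstrations, accesses the sets $A(s^{(i)})$ through the solver, and returns a weight.

\begin{theorem}\label{thm:wass}
Let $B=1$, and consider separated data.
\begin{enumerate}
\item[(1)] For $Q\ge(2dN)^C$, there is an algorithm with at most $Q$ solver calls and time polynomial in $Q$ whose output satisfies, with probability at least $2/3$,
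\[
W(\phi)\le C\Bigl(\sqrt d+\frac{d^{3/2}}{\log Q}\Bigr)\min_{\psi\in\R^d}W(\psi).
\]
\item[(2)] Let $2\le Q\le2^{c\sqrt d}$. For every algorithm with at most $Q$ solver calls, there are data with $N\le d^2$ such that $\min_\psi W(\psi)\le C(\log Q)/d$, while the output satisfies $W(\phi)\ge c\sqrt d$ with probability at least $7/8$.
\end{enumerate}
\end{theorem}

The extra factor $\sqrt d$ appears because the best weight can be wrong in a few coordinates while the learner is wrong in a constant fraction of them. To arrange this, we give each state two special actions.

Let $m=p\ge2$, and split $[n]$ into four blocks of size $p$. There is one state for each triple $(t,t',U)$, where $t,t'\in[n]$ and $U$ is a block. We place these $4n^2$ states at fixed separated points. The special actions of the state are $(\{t\},U)$ and $(\{t'\},U)$, and the expert takes the lexicographically smaller one. In the data $\bar{\mathcal D}$, the other actions of every state are those of $\bar A$. In the data $\mathcal D_S$, they are those of $A_S$.

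\begin{lemma}\label{lem:gap}
On $\bar{\mathcal D}$, every weight has $W(\phi)\ge\frac9{64}\sqrt p$. If $|S|\le\sqrt n$, then $W(\phi_S)\le5|S|/n$ on $\mathcal D_S$.
\end{lemma}

\begin{proof}
Fix $\phi$, and let $(J,V)$ be its most preferred element of $\bar A$. At least two blocks are not contained in $H(\phi)$. They have Hamming distance $2p$, so one of them, say $U$, has Hamming distance at least $p$ from $V$. By Lemma~\ref{lem:special}, the solver returns $(J,V)$ at all states $(t,t',U)$ with $t,t'\notin L(\phi)$. These form a $9/64$ fraction of the states, and each has distance at least $\sqrt p$ in \eqref{eq:W}.

For the second claim, let $\rho=|S|/n$ and use Lemma~\ref{lem:hidden}(1). If $t,t'\notin S$, the solver returns the expert's action. If exactly one of them is in $S$, it returns a special action, at distance at most $\sqrt2$ from the expert's. Otherwise the distance is at most $\sqrt{2n}$. So
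\[
W(\phi_S)\le2\sqrt2\,\rho+\sqrt{2n}\,\rho^2\le3\sqrt2\,\rho\le5\rho .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:wass}}]
(1) Let $e(\phi)$ be the number of demonstrations that $\phi$ fails to reproduce, and let $E^*=\min_\phi e(\phi)$. By \eqref{eq:W},
\[
e(\phi)\le NW(\phi)\le\sqrt d\,e(\phi).
\]
By Lemma~\ref{lem:integer}, with $R=d^d$ there is $\phi_0$ for which all but $E^*$ demonstrations are clean. Compute $\Fit([N])$, and run Algorithm~\ref{alg:main} for every $E\in[N]$ with $q=1$, $k=(\ln Q)/10$ and $\delta=1/3$. Return the weight with the fewest errors. This takes $Q^{1/5}(2dN)^{O(1)}\le Q$ calls. If $E^*=0$, then $\Fit([N])$ makes no error. Otherwise the run with $E=E^*$ gives $e(\phi)\le(3+2d/k)E^*$ with probability at least $2/3$, by Lemma~\ref{lem:alg}. Since $E^*\le N\min_\psi W(\psi)$, the claim follows.

(2) Let $S$ consist of $\sigma=\lceil3\log(16Q)\rceil$ independent uniform draws. For small $c$ we have $\sigma\le\sqrt n$. The run of the algorithm on $\bar{\mathcal D}$ is independent of $S$. Let $\phi$ be its output. Consider the answers in this run, together with the element of $\bar A$ that $\phi$ prefers most. By Lemma~\ref{lem:hidden}(3), none of them lies in $\bar A\setminus A_S$ with probability at least $1-(Q+1)/(16Q)\ge7/8$.

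In that case, by Lemma~\ref{lem:hidden}(2), the run on $\mathcal D_S$ also returns $\phi$, and $\phi$ takes the same actions on both data sets. Fix an $S$ for which this has probability at least $7/8$, and apply Lemma~\ref{lem:gap}.
\end{proof}

\section{Imitation when the optimization problem is given explicitly}\label{sec:explicit}

So far the learner has seen a state only through its solver. In this section, we show that an efficient learner gains little by reading the problem itself. We call a family of states with $B=1$ \emph{explicit} if the following hold.
\begin{itemize}
\item Each state is a string which contains a $0/1$ integer linear program whose feasible set projects onto $A(s)$.
\item One known polynomial-time algorithm computes $a(\phi,s)$ from $s$ and any rational $\phi$.
\end{itemize}

\begin{theorem}\label{thm:explicit}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(1)] Suppose that injective one-way functions exist. Take any randomized polynomial-time learner which reads the demonstrations and the new state in full. For infinitely many $d$, there is a $(d^{-1+\varepsilon},d)$-representable instance, with explicit states of length polynomial in $d$, on which the learner outputs the expert's action with probability $d^{-\omega(1)}$.
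\item[(2)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given separated data with explicit states, finds with probability at least $2/3$ a weight such that $W(\phi)\le d^{3/2-\varepsilon}\min_\psi W(\psi)$.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:main} and Theorem~\ref{thm:wass}, both exponents are optimal.

The idea is that the solver needs to know $S$ only when it has found a large set $J$ disjoint from $S$. We choose $S$ so that it can be computed from any such $J$. The following lemma uses search along a tree of prefixes, a standard device for finding heavy hitters \cite{CM05}.

\begin{lemma}\label{lem:code}
Let $n\ge4$ be a power of two, let $\nu\ge1$, and put $\sigma=3\nu(\nu+3)$. In time $\operatorname{poly}(n,\nu)$ one can sample a map $Z$ from $\{0,1\}^\nu$ to subsets of $[n]$, computable in time $\operatorname{poly}(n,\nu)$, with the following properties.
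\begin{enumerate}
\item[(1)] For each $x$, the set $Z(x)$ consists of $\sigma$ draws, each uniform on $[n]$.
\item[(2)] With probability at least $1-2^{-n}$, the map is \emph{decodable}: given any $J\subset[n]$ with $|J|\ge n/4$, a fixed algorithm lists all $x$ with $Z(x)\cap J=\emptyset$ in time $\operatorname{poly}(n,\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=3(\nu+3)$. For nonempty binary strings $z$ of length at most $\nu$ and for $i\in[\ell]$, choose values $g(z,i)\in[n]$ that are uniform and $n\ell$-wise independent. A random polynomial of degree less than $n\ell$ over a large field of characteristic two provides them. Put
\[
Z(x)=\{g(z,i): z\text{ is a nonempty prefix of }x,\ i\in[\ell]\}.
\]
Then (1) holds. Say that $z$ avoids $J$ if $g(z,i)\notin J$ for all $i$. The probability that some $J$ with $|J|\ge n/4$ is avoided by $n$ distinct strings is at most
\[
2^n\cdot2^{(\nu+1)n}\cdot(3/4)^{\ell n}\le2^{-n}.
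\]
Outside this event, extend prefixes one bit at a time and keep only those that avoid $J$. Fewer than $n$ survive at each length, and those of length $\nu$ form the required list. We stop the search if $n$ strings survive, so it always takes polynomial time.
\end{proof}

We also need a standard consequence of one-way functions.

\begin{proposition}[\cite{GL89,HILL99,GGM86}]\label{prop:crypto}
Suppose that injective one-way functions exist. Then there are an injective one-way function $G$ on $\{0,1\}^\nu$ and a private-key encryption scheme $\Enc_x$, with uniform key $x\in\{0,1\}^\nu$ and error-free decryption, which is secure under chosen-plaintext attacks by polynomial-time adversaries who also see $G(x)$.
\end{proposition}

To obtain this form, let $f$ be an injective one-way function and let $\mu=\lfloor\sqrt{\nu/2}\rfloor$. Parse $x$ as $\mu$ pairs $(y_i,r_i)$ of $\mu$-bit strings and a remainder. Let $G(x)$ consist of the pairs $(f(y_i),r_i)$ and the remainder. By \cite{GL89} and a hybrid argument, the bits $y_i\tr r_i\bmod2$ are jointly pseudorandom given $G(x)$. Use them as the key of the usual encryption by a pseudorandom function \cite{HILL99,GGM86}.

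\begin{proof}[\textbf{Proof of Theorem~\ref{thm:explicit}}]
Let $\nu$ be large, let $n$ be the smallest power of two with $n\ge\nu^{5/\varepsilon}$, and put $d=2n$ and $\sigma=3\nu(\nu+3)$. Then $\sigma\le\sqrt n<p$.

We begin with two observations. First, the most preferred element of $\bar A$ can be computed in polynomial time, and so can that of $A_S$ when $S$ is known. Indeed, a perturbation of $\phi$ of polynomial bit length takes care of the lexicographic rule. Both sets are unions of sets of the forms $\{|V|<m\}$, $\{|J|\ge p\}$ and $\{|J|\ge p,\ i\in J\}$, over which we optimize by sorting.

Second, it suffices to construct the polynomial-time solver. A vector $a\in\{0,1\}^d$ lies in $A(s)$ if and only if the solver returns $a$ for the weight $2a-\mathbf 1$. Writing this test as a Boolean circuit, and each gate as linear inequalities in $0/1$ variables, we obtain the integer program from $s$ in polynomial time.

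\medskip
(1) \emph{The instance.} Let $m=\sigma$. Sample independent maps $Z$ and $Z'$ by Lemma~\ref{lem:code}, and a uniform key $x_0\in\{0,1\}^\nu$. Put $S=Z(x_0)$. To draw a state, choose a uniform $x\in\{0,1\}^\nu$. Let $T$ be $Z'(x)$, enlarged to size $m$ by the smallest unused indices, and set
\[
s=\bigl(Z,\ Z',\ G(x_0),\ G(x),\ \Enc_{x_0}(x)\bigr),\qquad A(s)=A_S\cup\{(T,T)\},\qquad a_E(s)=(T,T).
\]
Since $G$ is injective, $s$ determines $A(s)$ and $a_E(s)$.

The sets $S$ and $T$ are independent. By Lemma~\ref{lem:code}(1), they meet with probability at most $\sigma^2/n$. By Markov's inequality and Lemma~\ref{lem:code}(2), with probability at least $1/2$ over $(Z,Z',x_0)$, both maps are decodable and
\[
\Pr_x[T\cap S\ne\emptyset]\le4\sigma^2/n\le d^{-1+\varepsilon}.
\]
We call such a choice valid. By Lemma~\ref{lem:hidden}(1), a valid choice gives a $(d^{-1+\varepsilon},d)$-representable instance.

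\emph{The solver.} Given $s$ and $\phi$, compute the most preferred element $(J,V)$ of $\bar A$. If $|V|\ge m$, then $|J|\ge p=n/4$. In this case, decode $Z$ on $J$ and compare the image under $G$ of each listed string with $G(x_0)$. If this finds $x_0$, compute $S$, decrypt $x$, compute $T$, and optimize over $A(s)$ directly.

In all other cases $|V|<m$ or $J\cap S\ne\emptyset$, so $(J,V)$ is the most preferred element of $A_S$. Decode $Z'$ on the complements of $L(\phi)$ and of $H(\phi)$, and look for $x$ by means of $G(x)$. If $x$ is found, return the preferred one of $(T,T)$ and $(J,V)$. If not, then $T$ is contained in neither $L(\phi)$ nor $H(\phi)$, and $(J,V)$ is the answer by Lemma~\ref{lem:special}. So the states of a valid instance are explicit.

\emph{Hardness.} Let $\gamma$ be the success probability of the learner, averaged over all $(Z,Z',x_0)$. We stop the learner at its polynomial time bound on invalid choices. From the correct output $(T,T)$, we recover $x$ by decoding $Z'$ on $[n]\setminus T$ and testing against $G(x)$. So an efficient procedure recovers the string $x$ of the new state with probability at least $\gamma-2^{-n}$.

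An adversary who has $G(x_0)$ and an encryption oracle can generate the demonstrations, choose $x$, and check whether $x$ is recovered. By Proposition~\ref{prop:crypto}, the recovery probability changes negligibly if $\Enc_{x_0}(x)$ in the new state is replaced by $\Enc_{x_0}(0^\nu)$. After this replacement, the whole input can be generated from $G(x)$ alone. Since $G$ is one-way, the recovery probability is negligible. Hence $\gamma=d^{-\omega(1)}$, and some valid instance has success probability at most $2\gamma$.

\medskip
(2) By the theorem of Valiant and Vazirani \cite{VV86}, we have $\mathrm{NP}\subseteq\mathrm{BPP}$ if a bounded-error polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment. Take a formula of one of these two kinds, with $\nu$ variables, and sample $Z$. Let $m=p$. Consider the data $\bar{\mathcal D}$ if the formula is unsatisfiable, and the data $\mathcal D_{Z(x_0)}$ if $x_0$ is its satisfying assignment.

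One solver, which is given the formula, $Z$ and $(t,t',U)$, serves both cases. It computes the most preferred element $(J,V)$ of $\bar A$. If $|V|\ge m$, it decodes $Z$ on $J$ and tests the formula on the listed strings. If it finds a satisfying assignment $x_0$, it replaces $(J,V)$ by the most preferred element of $A_{Z(x_0)}$. Finally, it compares the result with the two special actions. This solver is correct whenever $Z$ is decodable. So we can write down the data in polynomial time without knowing which case holds.

In the unsatisfiable case, Lemma~\ref{lem:gap} gives $W(\phi)\ge c\sqrt d$ for every $\phi$. In the satisfiable case, the same lemma shows that a $d^{3/2-\varepsilon}$-approximation has
\[
W(\phi)\le d^{3/2-\varepsilon}\cdot\frac{5\sigma}n=O\bigl(\nu^{-3}\sqrt d\bigr).
\]
Evaluating \eqref{eq:W} to additive accuracy $1$ distinguishes the two cases.
\end{proof}

\section{Related work}

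\subsection*{Inverse optimization}

For an expert that is exactly optimal, Kitaoka \cite{Kit26} bounds the number of subgradient steps needed to reproduce the data. Fatemi et al.\ \cite{FMSM26} give tight generalization bounds. Sakaue \cite{Sak26a} obtains the optimal regret $O(\sqrt d)$, and Gupta et al.\ \cite{GGL+26} obtain it efficiently. Regret bounds for suboptimal or corrupted experts appear in \cite{CGG+26,OS26,Sak26b}, and they are measured in reward. The closest earlier result about actions is that of Aswani, Shen and Siddiq \cite{ASS18}, who show that minimizing the distance to noisy observed solutions is NP-hard. Theorems~\ref{thm:wass} and \ref{thm:explicit}(2) determine the approximation exponent of such a distance for $0/1$ programs.

\subsection*{Agnostic learning}

Resampling until a subsample is free of errors is an idea of Kearns and Li \cite{KL93}. Berman and Karpinski \cite{BK02} obtain the ratio $O(d/\log d)$ for minimizing the number of violated linear equations. The two estimates in Lemma~\ref{lem:trial} are the leave-one-out argument for convex programs \cite{CC05} and Occam's razor \cite{BEHW87}. Compression to $d$ examples for multiclass linear predictors is due to Daniely and Shalev-Shwartz \cite{DS14}. Our upper bound for $q=1$ transfers these ideas to the solver model. We are not aware of earlier versions of the matching lower bound, or of the dependence on $q$.

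If every state has two actions, the problem is the agnostic learning of halfspaces. For that problem, Arora et al.\ \cite{ABSS97} rule out ratios $2^{\log^{1/2-\varepsilon}d}$ for algorithms that return a weight, unless NP has quasi-polynomial algorithms. Daniely \cite{Dan16} rules out ratios $2^{\log^{1-\varepsilon}d}$ for all efficient learners, under an assumption on refuting random XOR formulas. These ratios are $d^{o(1)}$. Theorem~\ref{thm:explicit}(1) reaches the optimal exponent under a generic assumption. It uses exponentially many actions in each state, so it does not improve the bounds for halfspaces. The use of a secret that is unlocked by approximate knowledge of a set resembles the fuzzy vault of Juels and Sudan \cite{JS06}.

\section{Conclusion}

\subsection*{Imitation concerning action}

If no weight represents the expert, then convergence of WIRL does not imply imitation of actions (Remark~\ref{rem:wirl}). Algorithm~\ref{alg:main} loses a factor $O(1+d/\log Q)$ against the best weight, and Theorem~\ref{thm:main} shows that no solver-based method of learning a weight does better. If injective one-way functions exist, then neither reading the program nor giving up weights reduces the factor to $d^{1-\varepsilon}$ in polynomial time.

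\subsection*{Imitation concerning Wasserstein distance}

For $0/1$ objectives and separated data, the problem which WIRL relaxes has polynomial-time approximation ratio $d^{3/2\pm o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the solver model, the ratio is determined up to a constant factor without any assumption.

\subsection*{Remaining questions}

For growing $q$, the two bounds in Theorem~\ref{thm:main} differ by a factor of at most $O(\min\{\log2q,\log(2dBR)\})$, and our upper bound counts solver calls but not the time spent searching for $\psi$. We have not closed this gap. Our results also leave open the optimal ratio for particular forward problems, such as shortest paths or linear programs of polynomial size.

\end{document}
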